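# Lower Bounds on the Number of Constraints in Canonical Duality for Sensor Network Localization with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical dual of the least squares Sensor Network Localization problem has $m$ variables and one matrix constraint. Latorre replaced this constraint by sign constraints and suggested that $m$ simple constraints should usually suffice. We bound the duality gap caused by such a replacement when the squared distances carry independent Gaussian errors of equal variance. We assume that at least half of the measurements join two sensors, and that the new constraints imply the matrix constraint and do not depend on the errors. On every such network with $n$ unknown coordinates, $M\ge2$ linear inequalities in the dual variables leave an expected relative gap of at least $c/(\log M\log^2m)-Cn/m$. Similar bounds hold for small matrix inequalities and, in weaker form, with auxiliary variables. For $N$ uniformly placed sensors, with fixed radio range and a fixed number of anchors, the matrix constraint has relative gap $O(1/N)$. At any fixed noise level, $\exp(N^{1+o(1)})$ linear inequalities in the dual variables are necessary and sufficient to reach this order.

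**Keywords:** Canonical duality theory · Duality gap · Lower bounds · Polyhedral approximation · Sensor network localization

## 1 Introduction

We study how simple the cone $K$ can be in the problem

$$
\sup_{\sigma\in K}\ \inf_{x\in\mathbb R^n}\ \Xi(x,\sigma),\qquad \Xi(x,\sigma)=\sigma^T(\Lambda(x)-b)-\tfrac12\|\sigma\|^2 .\tag{1}
$$

Here $x$ lists the coordinates of $N$ sensors, $\Lambda(x)\in\mathbb R^m$ lists the squared distances that are measured, and $b$ contains the measurements. The value of (1) is a lower bound for the least squares Sensor Network Localization (SNL) problem. In canonical duality theory, $K$ is defined by $G(\sigma)\succeq0$, where $G(\sigma)$ is the Hessian of $\Xi$ in $x$.

This matrix constraint is expensive for interior point methods. Latorre [12, Section 4] replaces it by the stronger condition $\sigma\ge0$, and suggests that no more than $m$ constraints should be needed in most canonical reformulations. With exact measurements the dual optimum is $\sigma=0$, so no replacement changes the value of (1). The method of [12] is also applied to noisy measurements. In that case the choice of $K$ matters, and we ask how much a better choice can achieve.

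The sign constraints give a disk relaxation of the kind studied in [15, 19]. Diagonal dominance and scaled diagonal dominance [1] are other common substitutes for a matrix constraint. The semidefinite relaxation of SNL is analyzed in [8, 14]. The use of Gaussian distances from cones to compare relaxations comes from [2, 5].

Lower bounds for approximating the whole semidefinite cone are proved in [3, 6]. The closest work is that of Song and Parrilo [16]. They show that approximating the cone of order $N$ within a constant factor in mean width takes $\exp(\Omega(N^{1/3}))$ blocks of bounded order, even with auxiliary variables. In our problem the matrix has the sparsity pattern of an arbitrary network, and $K$ only has to pass near a typical error vector. Recent exponential bounds for combinatorial problems, such as [11], also hold for semidefinite formulations, so they concern a different separation.

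We assume additive Gaussian errors of equal variance in the squared distances. The cone $K$ must imply $G(\sigma)\succeq0$ and must not depend on the errors, and at least half of the measurements must join two sensors. We prove the following bounds on the expected relative duality gap.

- Linearly independent homogeneous inequalities in $\sigma$ leave a gap of at least $c-Cn/m$.
- Any $M$ homogeneous linear matrix inequalities in $\sigma$, of order at most $k$, leave a gap of at least $c/((k+\log M)\log^2m)-Cn/m$. Linear inequalities are the case $k=1$.
- With auxiliary variables, the same bound holds with $\log^2(mMk)$ in place of $\log^2m$.
- For uniformly placed sensors, with fixed range, number of anchors and noise level, the second bound is sharp up to logarithmic factors for gaps between order $N^{-1/2}$ and order $1$, and for gaps of order $1/N$.

The lower bounds hold for all sensor positions and all noise levels. They are informative when the mean degree is large enough for the positive term to dominate.

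The third bound adapts the argument of [16]. The first two use a different route. We condition a Gaussian vector to lie in $K$ and show that its mean is small whenever the gap is small. We then show that a cone with few constraints and a small conditional mean contains a point violating the matrix constraint.

Section 2 recalls the dual problem and the tools that we cite. Section 3 reduces the gap to a distance from $K$ and bounds this distance from below. Section 4 gives the matching constructions, and Section 5 lists what remains open.

*Notation.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $A\bullet B=\operatorname{tr}(A^TB)$. The vector $g$ is standard Gaussian. The letters $c,C$ denote positive constants whose values may change. They are absolute except in Section 4.

## 2 Brief Review of the Dual Problem and of the Tools

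Consider $N$ sensors in $\mathbb R^d$ and put $n=dN$. Let $\mathcal A_h$ be the set of measured unordered pairs of sensors, and let $\mathcal A_e$ be the set of measured sensor–anchor pairs. Put $m_h=|\mathcal A_h|$ and $m=m_h+|\mathcal A_e|$. The components of $\Lambda(x)$ are $\|x_i-x_j\|^2$ on $\mathcal A_h$ and $\|x_i-a_l\|^2$ on $\mathcal A_e$, where the $a_l$ are the anchors.

The true positions are $\tilde x$, and the data are

$$
b=\Lambda(\tilde x)-\tau g,\qquad \tau>0.
$$

The primal and dual functions are

$$
P(x)=\tfrac12\|\Lambda(x)-b\|^2=\max_\sigma\Xi(x,\sigma),\qquad P^d(\sigma)=\inf_x\Xi(x,\sigma).
$$

Minimizing $P$ is maximum likelihood estimation for this noise model. We have $G(\sigma)=2L(\sigma)\otimes I_d$, where

$$
y^TL(\sigma)y=\sum_{(i,j)\in\mathcal A_h}\sigma_{ij}(y_i-y_j)^2+\sum_{(i,l)\in\mathcal A_e}\sigma_{il}\,y_i^2 ,\qquad y\in\mathbb R^N.
$$

As in [12], let $\mathcal S_a^+=\{\sigma:G(\sigma)\succeq0\}$.

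A convex cone $K\subseteq\mathcal S_a^+$ is *admissible* if it does not depend on $g$. It may depend on the graph, on $\tau$, and even on $\tilde x$. Some such restriction is needed, since a single ray chosen after solving the dual problem preserves its value. We define

$$
\operatorname{gap}(K)=\inf_xP(x)-\sup_{\sigma\in K}P^d(\sigma),\qquad
\varepsilon(K)=\frac{\mathbb E\operatorname{gap}(K)}{\tau^2m/2}.
$$

The denominator is $\mathbb EP(\tilde x)$, and we call $\varepsilon(K)$ the expected relative gap. If

$$
\nabla\Xi(x,\sigma)=0,\qquad\sigma\in K,\tag{2}
$$

then $P(x)=\Xi(x,\sigma)=P^d(\sigma)$, so the gap is zero. System (2) is the target of the algorithms in [12].

A cone has *type $(M,k)$* if

$$
K=\{\sigma:\ \exists u\in\mathbb R^p\ \text{ with }A_j(\sigma,u)\succeq0,\ j=1,\dots,M\},
$$

where the $A_j$ are linear maps into symmetric matrices of order at most $k$. The description is *explicit* if $p=0$.

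We use the following normalization. Let $\hat K$ be the cone of feasible pairs $(\sigma,u)$, and let $z_0$ be in its relative interior. Then $\ker A_j(z_0)\subseteq\ker A_j(z)$ for all $z\in\operatorname{span}\hat K$. We restrict the variables to this span, compress each block to the range of $A_j(z_0)$, and discard empty blocks. After a congruence we obtain

$$
A_j(z_0)=I\quad\text{for all }j.\tag{3}
$$

We need three known theorems.

**Theorem 1 (Generic chaining and majorizing measures [17]).** *For a finite set $T\subset\mathbb R^m$ let*

$$
\gamma_\alpha(T)=\inf\max_{a\in T}\sum_{j\ge0}2^{j/\alpha}\operatorname{dist}(a,T_j),
$$

*where the infimum is over subsets $T_j\subseteq T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Then $\gamma_2(T)\le C\,\mathbb E\max_{a\in T}a^Tg$. If $Z$ is a centered random vector with $(\mathbb E|a^TZ|^r)^{1/r}\le r\|a\|$ for all $a$ and all $r\ge2$, then $\mathbb E\max_{a\in T}a^TZ\le C\gamma_1(T)$.*

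**Theorem 2 (Bizeul and Klartag [4], with the isoperimetric bound of [10]).** *Let $Y$ be a log-concave random vector in $\mathbb R^\ell$ with mean zero and identity covariance. If $\phi:\mathbb R^\ell\to[0,\infty)$ is convex and positively homogeneous, but not necessarily even, then*

$$
\mathbb E\phi(g)\le C\log(\ell+1)\,\mathbb E\phi(Y).
$$

**Theorem 3 (Warren [20]).** *A family of $\ell\ge n$ real polynomials of degree at most two in $n$ variables has at most $(8e\ell/n)^n$ sign patterns without zeros.*

We also use Prékopa's theorem, and the fact that the standard deviation of a nonnegative log-concave random variable is at most its mean [9]. Gaussian concentration, Dudley's inequality and the usual bounds for nets and Gaussian matrices can be found in [18].

## 3 Lower Bounds for the Duality Gap

### 3.1 Reformulation of the Gap as a Distance from the Cone

Put $\Delta(K)^2=\mathbb E\operatorname{dist}(g,K)^2$. This is the statistical dimension of the polar cone [2].

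**Lemma 1.** *There is a 1-Lipschitz function $\omega:\mathbb R^m\to[0,\infty)$ with $\mathbb E\,\omega(g)^2\le Cn$ such that, for every value of $g$ and every admissible $K$,*

$$
\operatorname{gap}(K)\ge\frac{\tau^2}{2}\left(\operatorname{dist}(g,K)^2-\omega(g)^2\right).\tag{4}
$$

*In particular, $\varepsilon(K)\ge(\Delta(K)^2-Cn)/m$.*

*Proof.* For $\sigma\in K$,

$$
P^d(\sigma)\le\Xi(\tilde x,\sigma)=\tfrac12\|\tau g\|^2-\tfrac12\|\sigma-\tau g\|^2
\le\frac{\tau^2}2\left(\|g\|^2-\operatorname{dist}(g,K)^2\right).
$$

Let $U$ be the set of unit vectors obtained by normalizing the nonzero vectors $\Lambda(x)-\Lambda(\tilde x)$, and put $\omega(g)=\sup_{u\in U}|u^Tg|$. Then

$$
P(x)\ge\frac{\tau^2}2\left(\|g\|^2-\omega(g)^2\right)\quad\text{for all }x,
$$

which proves (4).

To bound $\omega$ we use Dudley's packing argument. Suppose that $J$ points of $U$ have mutual distances at least $\eta$, where $0<\eta\le2$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, there are

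$$
\ell=n+\lceil2\pi\eta^{-1}\log J\rceil
$$

such hyperplanes that separate all pairs and contain none of the points.

Composing their linear forms with $\Lambda(x)-\Lambda(\tilde x)$ gives $\ell$ quadratic polynomials with at least $J$ sign patterns. By Theorem 3, the number $t=(\log J)/n$ satisfies $e^t\le8e(2+2\pi t/\eta)$. Hence $\log J\le Cn\log(4/\eta)$. Dudley's inequality gives $\mathbb E\omega\le C\sqrt n$. Finally, $\operatorname{Var}\omega\le1$ because $\omega$ is 1-Lipschitz. ∎

For the sign constraints we have $\Delta^2=m/2$, so their relative gap is at least $1/2-Cn/m$.

To treat general cones, we test the matrix constraint on sign vectors. Let $w\in\mathbb R^m$ equal $1$ on $\mathcal A_h$ and $1/2$ on $\mathcal A_e$. Let $H$ be the coordinate projector onto $\mathcal A_h$. For $y\in\{-1,1\}^N$, let $Z(y)$ have components $y_iy_j$ on $\mathcal A_h$ and zero on $\mathcal A_e$. Every $\sigma\in\mathcal S_a^+$ satisfies

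$$
\sigma^T(w-Z(y))=\tfrac12y^TL(\sigma)y\ge0,\qquad \|H\sigma\|\le\sqrt2\,w^T\sigma .\tag{5}
$$

The second inequality follows from $\sqrt2\|H\sigma\|\le\|L(\sigma)\|_F\le\operatorname{tr}L(\sigma)=2w^T\sigma$.

From now on $y$ is uniformly random. Then $\mathbb EZ=0$ and $\mathbb EZZ^T=H$. Hypercontractivity for polynomials of degree two [13, Chapter 9] gives

$$
(\mathbb E|a^TZ|^r)^{1/r}\le r\|a\|,\qquad r\ge2.\tag{6}
$$

### 3.2 Key Estimates and Main Result

The first estimate says that a small family of linear forms cannot take much larger values at $Z$ than at $g$.

**Lemma 2.** *For every finite nonempty $T\subset\mathbb R^m$,*

$$
\mathbb E\max_{a\in T}a^TZ\le C\sqrt{\log(2|T|)}\ \mathbb E\max_{a\in T}a^Tg .
$$

*Proof.* In the definition of $\gamma_\alpha$ we may take $T_j=T$ whenever $j\ge1$ and $2^{2^j}\ge|T|$. All remaining indices satisfy $2^{j/2}\le C\sqrt{\log(2|T|)}$. Thus $\gamma_1(T)\le C\sqrt{\log(2|T|)}\,\gamma_2(T)$. Now apply Theorem 1 and (6). ∎

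The second estimate produces a log-concave distribution on $K$ with small mean and large covariance. It requires no lower bound on the Gaussian measure of $K$, so it also applies to cones that are very thin in some directions.

**Lemma 3.** *Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^m$. Let $X$ be a standard Gaussian vector of $\operatorname{span}K$, conditioned to lie in $K$. Its mean $\bar\sigma$ and its covariance matrix $\Sigma$ satisfy*

$$
\|\bar\sigma\|\le4\Delta(K),\qquad0\preceq\Sigma\preceq I_m,\qquad\operatorname{tr}(I_m-\Sigma)\le16\Delta(K)^2 .
$$

*Proof.* Let $F=\operatorname{span}K$ and $\ell=\dim F$. Then $\Delta(K)^2=m-\ell+\Delta_F^2$, where $\Delta_F$ is the same quantity computed inside $F$. Until the last line we work in $F$.

For $z\in F$, let $X_z$ have the law of $z+g$ conditioned to lie in $K$. Put

$$
f(z)=-\log\Pr(z+g\in K),\qquad v(z)=\mathbb EX_z-z.
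$$

Differentiation under the integral gives

$$
\nabla f(z)=-v(z),\qquad\nabla^2f(z)=I-\operatorname{Cov}X_z .
$$

By Prékopa's theorem $f$ is convex, so $0\preceq\nabla^2f\preceq I$. In particular $v$ is Lipschitz, and all the expectations below are finite.

We use the cone structure twice. First, $K+K\subseteq K$, so $f$ is nonincreasing along every direction in $K$. Hence $v(z)^T\sigma\ge0$ for all $\sigma\in K$. Taking $\sigma$ to be the projection of $z$ on $K$ gives

$$
-v(z)^Tz\le\|v(z)\|\operatorname{dist}(z,K).\tag{7}
$$

Second, for $t>0$,

$$
\int_Ke^{-\|t\xi-z\|^2/2}\,d\xi=t^{-\ell}\int_Ke^{-\|\xi-z\|^2/2}\,d\xi .
$$

Differentiating at $t=1$ gives $\mathbb E\,X_z^T(X_z-z)=\ell$. Equivalently,

$$
\operatorname{tr}\nabla^2f(z)=\|v(z)\|^2+v(z)^Tz .\tag{8}
$$

Let $\beta=\mathbb E\operatorname{tr}\nabla^2f(g)\ge0$. Gaussian integration by parts gives $\beta=-\mathbb E\,v(g)^Tg$. Then (8) gives $\mathbb E\|v(g)\|^2=2\beta$. By (7) and the Cauchy–Schwarz inequality, $\beta\le\sqrt{2\beta}\,\Delta_F$. Therefore $\beta\le2\Delta_F^2$.

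It remains to pass from $v(g)$ to $v(0)=\bar\sigma$. Since $0\preceq\nabla^2f\preceq I$,

$$
\|v(g)-v(0)\|^2\le-(v(g)-v(0))^Tg .
$$

The right side has expectation $\beta$. The triangle inequality in $L^2$ now gives

$$
\|\bar\sigma\|\le\sqrt{2\beta}+\sqrt\beta\le4\Delta_F .
$$

Finally, (8) at $z=0$ gives $\operatorname{tr}(I_m-\Sigma)=m-\ell+\|\bar\sigma\|^2\le16\Delta(K)^2$. ∎

We can now prove the lower bound.

**Theorem 4.** *Consider any network with $m\ge2$ and $m_h\ge m/2$, any true positions and any $\tau>0$. Let $K$ be an admissible cone of type $(M,k)$, and put $s=k+\log M$. Then*

$$
\Delta(K)^2\ge\frac{cm}D,\qquad\varepsilon(K)\ge\frac cD-\frac{Cn}m,
$$

*where we may take:*

*(a) $D=1$, if $K$ is defined by linearly independent linear inequalities in $\sigma$;*

*(b) $D=s\min\{s,\log^2m\}$, if the description is explicit;*

*(c) $D=s\log^2(mMk)$, with any number of auxiliary variables.*

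*Proof.* By Lemma 1 it suffices to bound $\Delta=\Delta(K)$. We may assume $\Delta^2\le m/64$, which excludes $K=\{0\}$. In cases (a) and (b) the cone is closed, and we take $X,\bar\sigma,\Sigma$ from Lemma 3. They satisfy

$$
\operatorname{tr}(H\Sigma^{1/2})\ge\operatorname{tr}(H\Sigma)\ge m_h-16\Delta^2\ge m/4 .\tag{9}
$$

*Case (a).* Write the inequalities as $a_j^T\sigma\ge0$. Choose vectors $r_j$ with $a_j^Tr_j=1$ and $a_i^Tr_j=0$ for $i\ne j$. Then $r_j\in K$. Every $\sigma$ can be written as

$$
\sigma=\sum_j(a_j^T\sigma)r_j+\sigma',\qquad\text{with }\pm\sigma'\in K.
$$

By (5), $w^T\sigma'=0$ and $H\sigma'=0$.

Each variable $a_j^TX$ is nonnegative and log-concave, so its standard deviation is at most $a_j^T\bar\sigma$. Using $\Sigma\preceq I$ and (5), we obtain

$$
\operatorname{tr}(H\Sigma)=\sum_j\operatorname{Cov}\big(a_j^TX,(Hr_j)^TX\big)
\le\sum_j(a_j^T\bar\sigma)\|Hr_j\|\le\sqrt2\,w^T\bar\sigma\le4\sqrt{2m}\,\Delta .
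$$

Together with (9), this gives $\Delta^2\ge m/512$.

*Case (b).* The mean $\bar\sigma$ lies in the relative interior of $K$. We apply (3) with $z_0=\bar\sigma$.

For each block, choose a $1/4$-net of its unit sphere with at most $9^k$ points. For every block $j$ and net point $v$, define a vector $a\in\operatorname{span}K$ by

$$
a^Tz=v^TA_j(\Sigma^{1/2}z)v,\qquad z\in\mathbb R^m .
$$

Let $T$ consist of these vectors and the origin. Then $\log(2|T|)\le Cs$. Put

$$
\phi(z)=\max_{a\in T}(-a^Tz),\qquad\psi(z)=\max_{a\in T}|a^Tz|\le\phi(z)+\phi(-z).
$$

The vector $Y=\Sigma^{-1/2}(X-\bar\sigma)$ is log-concave, centered and has identity covariance on $\operatorname{span}K$. For the vector $a$ associated with $(j,v)$,

$$
1+a^TY=v^TA_j(X)v\ge0 .
$$

This has two consequences. First, $\phi(Y)\le1$, so Theorem 2 gives $\mathbb E\psi(g)\le C\log m$. Second, $1+a^TY$ is a nonnegative log-concave variable of mean one. Its standard deviation $\|a\|$ is therefore at most one, and so $\mathbb E\psi(g)\le C\sqrt s$. Lemma 2, applied to $T\cup(-T)$, gives

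$$
\mathbb E\psi(Z)\le C\sqrt s\,\min\{\sqrt s,\log m\}=C\sqrt D .\tag{10}
$$

By the choice of the nets, $\|A_j(\Sigma^{1/2}z)\|\le2\psi(z)$ for all $j$ and $z$. Since $A_j(\bar\sigma)=I$, it follows that

$$
2\psi(Z)\,\bar\sigma+\Sigma^{1/2}Z\in K\qquad\text{for every }y.
$$

By (5), this vector has nonnegative inner product with $w-Z$ for the same $y$. We take expectations and use $\mathbb EZ=0$ and $\|w-Z\|\le2\sqrt m$. The result is

$$
\operatorname{tr}(H\Sigma^{1/2})=\mathbb E\,Z^T\Sigma^{1/2}Z\le4\sqrt m\,\|\bar\sigma\|\,\mathbb E\psi(Z).
$$

By (9), (10) and Lemma 3, $m/4\le C\sqrt{mD}\,\Delta$, as required.

*Case (c).* We use a cone factorization [7] and hypercontractivity, following [16]. After the normalization (3), Slater's condition holds. By (5) and conic duality, for each $y$ there are matrices $Q_j(y)\succeq0$ such that

$$
\sigma^T(w-Z(y))=\sum_jQ_j(y)\bullet A_j(\sigma,u)\qquad\text{for all }(\sigma,u)\in\hat K .
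$$

Put $R=3mMk$ and $q_{j,v}(y)=v^TQ_j(y)v$. Define seminorms by

$$
\|v\|_j^2=\mathbb E_y\,q_{j,v}+R^{-1}\max_yq_{j,v}(y).
$$

Vectors of seminorm zero lie in the kernel of every $Q_j(y)$, and we factor them out.

If $\|v\|_j\le1$, then $0\le q_{j,v}\le R$ and $\mathbb E_yq_{j,v}\le1$. Hölder's inequality and (6), with $r=\max\{2,\log R\}$, give

$$
\big\|\mathbb E_y[q_{j,v}Z]\big\|\le rR^{1/r}\le C\log R.\tag{11}
$$

For each $j$, take a $1/8$-net of the unit ball of $\|\cdot\|_j$ with at most $17^k$ points. By polarization, the largest absolute value of a quadratic form on this ball is at most twice its largest absolute value on the net. Define

$$
\Theta(g)=4\max\big|g^T\mathbb E_y[q_{j,v}Z]\big|,
$$

where the maximum is over all blocks and net points. By (11), $\mathbb E\,\Theta(g)^2\le Cs\log^2R\le CD$.

Now let $(\sigma,u)\in\hat K$ with $w^T\sigma=1$. Decomposing the matrices $A_j(\sigma,u)$ into rank one terms gives

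$$
\sigma^T(w-Z(y))=\sum q_{j,v}(y),
$$

with at most $Mk$ terms. Their means add up to one. By (5), each term is at most $1+\sqrt{2m}\le3m$. Hence $\sum\|v\|_j^2\le2$. Multiplying by $Z$ and averaging over $y$ gives $-H\sigma=\sum\mathbb E_y[q_{j,v}Z]$. Therefore

$$
g^TH\sigma\le\Theta(g)\,w^T\sigma .
$$

This inequality extends to the closure of $K$ by homogeneity and continuity. The case $w^T\sigma=0$ is covered by (5).

Take $\sigma$ to be the projection of $g$ on this closure. Then $\mathbb E\,g^TH\sigma\ge m/2-\sqrt m\,\Delta$. Also, the $L^2$ norm of $w^T\sigma$ is at most $\sqrt m(1+\Delta)$. Since $K$ lies in a half-space, $\Delta^2\ge1/2$, and so $1+\Delta\le3\Delta$. The Cauchy–Schwarz inequality gives

$$
m/2\le\sqrt m\,\Delta\,(1+C\sqrt D),
$$

which completes the proof. ∎

**Remark 1.** Suppose that no sensor is measured against two anchors. This holds almost surely in the planar model of [12], which has anchors at the corners of the unit square and range $1/2$. Then $L$ is injective, so $\mathcal S_a^+$ contains no line. Any system of at most $m$ homogeneous linear inequalities defining an admissible cone is therefore linearly independent, and case (a) applies.

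Constant terms in linear inequalities do not affect case (b). After homogenization and elimination of one variable, a nonempty polyhedron in $\mathcal S_a^+$ with $M$ inequalities lies in a polyhedral cone in $\mathcal S_a^+$ with at most $(M+1)^2$ inequalities.

The lower bound also shows that (2) is usually unsolvable, even after the data are perturbed.

**Corollary 1.** *In the setting of Theorem 4, suppose that $m\ge CnD$ with $C$ sufficiently large. With probability at least $1-2e^{-cm/D}$, system (2) has no solution for any data $b'$ with $\|b'-b\|\le c\tau\sqrt{m/D}$.*

*Proof.* Both $\operatorname{dist}(\cdot,K)$ and $\omega$ are 1-Lipschitz. Under the hypothesis,

$$
\mathbb E\operatorname{dist}(g,K)\ge\sqrt{\Delta^2-1}\ge0.9\Delta,\qquad \mathbb E\omega\le0.1\Delta.
$$

By Gaussian concentration, with probability at least $1-2e^{-\Delta^2/200}$ we have $\operatorname{dist}(g,K)\ge0.8\Delta$ and $\omega(g)\le0.2\Delta$. The right side of (4) is then positive at every $g'$ with $\|g'-g\|\le\Delta/4$. A solution of (2) would make the gap zero. ∎

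The second algorithm of [12] relaxes the sign constraints to $\sigma\ge-\delta$ and lets $\delta$ tend to zero. When $m\ge Cn$, its limiting system therefore has no solution with high probability in our model. This does not contradict the experiments of [12], which stop at a positive $\delta$.

## 4 Upper Bounds for Randomly Placed Sensors

We now fix the dimension $d$, the radio range $\rho>0$ and the number $N_a$ of anchors. Constants may depend on these three quantities. The sensors are independent and uniform in $[0,1]^d$, and all pairs at distance at most $\rho$ are measured. Expectations include the sensor positions.

If $\sigma\in\mathcal S_a^+$ vanishes on $\mathcal A_e$, then $\sigma^T\Lambda(x)\ge0$ for all $x$. Comparing $P^d(\sigma)$ with $P(\tilde x)$ gives

$$
\operatorname{gap}(K)\le\tfrac12\|\sigma-\tau g\|^2+\sigma^T\Lambda(\tilde x)\qquad\text{for every such }\sigma\in K .\tag{12}
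$$

For a set $Q$ of sensors, a subscript $Q$ on a vector of $\mathbb R^m$ means that only the components on pairs inside $Q$ are kept. The next proof uses a sum of projectors over cliques, a construction of Javanmard and Montanari [8].

**Lemma 4.** *For every fixed set $Q$ of sensor indices there is a random vector $\sigma^Q$, supported on the measured pairs inside $Q$, such that*

$$
L(\sigma^Q)\succeq0,\qquad(\sigma^Q)^T\Lambda(\tilde x)=0,\qquad\mathbb E\|\sigma^Q-\tau g_Q\|^2\le C\tau^2|Q| .
$$

*It vanishes if the graph on $Q$ is disconnected.*

*Proof.* By scaling we may take $\tau=1$. Put $q=|Q|$, and assume $q\ge2$ since otherwise there are no pairs. Divide the unit cube into a fixed number, greater than one, of congruent subcubes of diameter at most $\rho/2$.

Apply Hoeffding's inequality to the entries of the Gram matrices of the vectors $(1,\tilde x_i)$. With probability at least $1-Ce^{-cq}$, every subcube $S$ and every affine function $h$ satisfy

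$$
\sum_{i\in Q:\ \tilde x_i\in S}h(\tilde x_i)^2\ge c\sum_{i\in Q}h(\tilde x_i)^2 .\tag{13}
$$

If (13) fails, put $\sigma^Q=0$. This contributes at most $Cq^2e^{-cq}\le Cq$ to the expectation.

Now fix positions satisfying (13). Every subcube is occupied, so the graph on $Q$ is connected. Let $V\subseteq\mathbb R^Q$ be the space of vectors $(h(\tilde x_i))_{i\in Q}$ with $h$ affine, and let $\Pi$ be the projector onto $V^\perp$.

For each union $B$ of two subcubes sharing a facet, let $\Pi_B$ project onto the vectors of $V^\perp$ supported on the sensors in $B$. These sensors form a clique. Put $\Omega=\sum_B\Pi_B$. Each $\Pi_B$ is a diagonal matrix minus a projector of rank at most $d+1$. Hence the off-diagonal part of $\Omega$ has Frobenius norm at most $C$.

We claim that $\Omega\succeq c_0\Pi$ for a constant $c_0>0$. Given $v\in\mathbb R^Q$, let $h_B$ be its least squares affine fit on $B$. The squared residuals of these fits add up to $v^T\Omega v$. If $B$ and $B'$ share a subcube, (13) gives

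$$
\sum_{i\in Q}\big(h_B(\tilde x_i)-h_{B'}(\tilde x_i)\big)^2\le C\,v^T\Omega v .
$$

Any two sets $B$ are joined by a bounded chain of such overlaps, and these sets cover all the sensors. Thus $\operatorname{dist}(v,V)^2\le Cv^T\Omega v$, which is the claim.

Let $\mathcal M$ be the space of symmetric matrices indexed by $Q$ and supported on the diagonal and the measured pairs. Let $\mathcal M_0$ consist of those that annihilate $V$. Its codimension in $\mathcal M$ is at most $(d+1)q$, and it contains $\Omega$.

Let $W\in\mathcal M$ have zero diagonal and entries $-g_{ij}$ on the measured pairs. Let $W_0$ be its projection on $\mathcal M_0$ in the Frobenius inner product. Then

$$
\mathbb E\|W-W_0\|_F^2\le2(d+1)q,\qquad\mathbb E\|W\|^2\le Cq,
$$

and consequently $\mathbb E\|W_0\|^2\le Cq$. The matrix

$$
A=W_0+c_0^{-1}\|W_0\|\,\Omega
$$

is positive semidefinite and belongs to $\mathcal M_0$.

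Put $\sigma^Q_{ij}=-A_{ij}$. Since $A$ annihilates the constant vector, $L(\sigma^Q)$ equals $A$ on $Q$ and is zero elsewhere. Since $A$ annihilates the coordinate functions, $(\sigma^Q)^T\Lambda(\tilde x)=0$. Finally,

$$
\|\sigma^Q-g_Q\|\le\|W-W_0\|_F+C\|W_0\|,
$$

which gives the last assertion. ∎

**Theorem 5.** *Let $k\ge2$ be an integer with $k\le\sqrt N$ or $k=N$, and put $\tau_0=\min\{1,\tau\}$. In the random model above, there is a constant $C_0$ such that*

$$
\mathbb E\operatorname{gap}(K)\le C_0\tau^2N^2/k\tag{14}
$$

*holds for an admissible cone with an explicit description of either of the following types:*

*(a) type $(M,k)$ with $M\le CN^2$;*

*(b) type $(M,1)$ with $M\le CN^2(k/\tau_0)^{Ck}$.*

*These cones depend only on the graph, $k$ and $\tau$. In particular, $\mathbb E\operatorname{gap}(\mathcal S_a^+)\le C_0\tau^2N$.*

*Proof.* We first choose a family of sets $Q$ of size at most $k$, no two of which share a pair. If $k=N$, we take the set of all sensors.

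Otherwise choose a prime $p$ with $N/k\le p\le2N/k$, so that $p\ge k$. Label the sensors by distinct points of $\{1,\dots,k\}\times\mathbb F_p$. For each of the $p^2$ lines $\{(i,\alpha i+\beta):1\le i\le k\}$, let $Q$ be the set of sensors on it. Two sensors with different first labels lie on exactly one line.

In both cases there are at most $4N^2/k^2$ sets. At most $CN^2/k$ measurements, including those involving anchors, lie in none of them. On these remaining components we impose sign constraints and choose the value zero. They contribute at most $C\tau^2N^2/k$ to the expectation of (12).

*Case (a).* Impose $L(\sigma_Q)\succeq0$ for every $Q$. Taking $\sigma=\sum_Q\sigma^Q$ in (12) and using Lemma 4 proves (14). The case $k=N$ also gives the bound for the larger cone $\mathcal S_a^+$.

*Case (b).* Sets with fewer than two sensors can be ignored. If the graph on $Q$ is disconnected, then $\sigma^Q=0$ and we use sign constraints on its pairs.

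Otherwise put $\eta=\tau_0k^{-6}$. Take an $\eta/4$-net of the unit vectors in $\mathbb R^Q$ with zero sum, having at most $(1+8/\eta)^k$ points. Writing $L=L(\sigma_Q)$, impose the linear inequalities

$$
\eta\operatorname{tr}L\le v^TLv\le\operatorname{tr}L\qquad\text{for all }v\text{ in the net}.\tag{15}
$$

They imply $\operatorname{tr}L\ge0$. Replacing a unit vector of zero sum by a nearest net point changes the quadratic form by at most $\eta\|L\|/2$. It follows first that $\|L\|\le2\operatorname{tr}L$, and then that $L\succeq0$. So the cone is admissible and has the stated size.

Let $t=\operatorname{tr}L(\sigma^Q)$, and add $\delta=2\eta k^2t$ to $\sigma^Q$ on every measured pair inside $Q$. The trace increases by at most $\delta k^2\le t$. The unweighted Laplacian of a connected graph on at most $k$ vertices has second smallest eigenvalue at least $k^{-2}$. Thus the new quadratic form is at least $2\eta t$ at every net point, and (15) holds.

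We have $t\le2k\|\sigma^Q\|$ and $\mathbb E\|\sigma^Q\|^2\le C\tau^2k^2$. Hence $\mathbb E\delta^2\le C\tau_0^2\tau^2k^{-4}$. The contribution of $Q$ to (12) is at most

$$
\|\sigma^Q-\tau g_Q\|^2+\delta^2k^2+d\,\delta k^2,
$$

whose expectation is at most $C\tau^2k$. Summing over the sets $Q$ proves (14). ∎

Combining the two theorems determines the logarithm of the number of linear constraints, up to logarithmic factors.

**Corollary 2.** *In the random model above, fix $\alpha>0$ and suppose that $\tau\ge N^{-\alpha}$. Let $k$ be as in Theorem 5. Let $M_k$ be the least $M$ for which admissible cones defined by $M$ linear inequalities in $\sigma$ achieve (14). For large $N$, with constants that may also depend on $\alpha$,*

$$
\frac{ck}{\log^2N}\le\log(2M_k)\le Ck\log N .
$$

*In particular, $M_N=\exp(N^{1+o(1)})$. The same holds if $C_0$ is replaced by any larger constant.*

*Proof.* The upper bound is Theorem 5(b). For every placement, one of the subcubes used in Lemma 4 contains at least $cN$ sensors. So for large $N$ we have $m_h\ge cN^2$ and $m_h\ge m/2$. Theorem 4(b), applied to cones of type $(M_k,1)$, gives

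$$
\frac{C_0}k\ge\frac c{\log(2M_k)\log^2N}-\frac CN .
$$

Since $k\le N$, the lower bound follows. ∎

## 5 Conclusions

On sufficiently dense networks with Gaussian errors, the matrix constraint of canonical duality cannot be replaced by a short list of linear constraints without a large loss. For uniformly placed sensors at fixed range, its expected relative gap is $O(1/N)$. Linearly independent inequalities leave a constant gap. Polynomially many linear inequalities leave a gap of at least order $1/\log^2N$, or $1/\log^3N$ when auxiliary variables are allowed.

Some questions remain open. Theorems 4(b) and 5 differ by logarithmic factors, and we do not know whether $O(m)$ linear inequalities always leave a constant gap. With auxiliary variables, our argument shows only that $\exp(cN^{1/3})$ linear inequalities are needed to match the matrix constraint. Our bounds concern the duality gap and the solvability of (2), not the error in the computed positions. They also do not cover the multiplicative noise used in the experiments of [12].
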